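\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\env}{env}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rk}{rk}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Sparsity Measures That Have a Minimax Concave Penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax concave penalty is the $\ell_1$-norm minus its Moreau envelope, and for large step sizes its proximity operator is exactly hard thresholding. We determine all sparsity measures whose thresholding rule arises in this way from a convex function. A finite lower semicontinuous cost does so if and only if its regularization paths have orthogonal increments. The convex function is then unique and explicit, and the cost is its squared slope. For selection among linear models we deduce that continuity forces convexity: if any continuous estimator always picks the same model as a penalized criterion, then a convex penalty does. A cost depending on the support qualifies exactly when it is submodular. The dimension cost of AIC and BIC qualifies on a finite list of models exactly when the list is a lattice of commuting projections, although every finite list carries some cost that qualifies. The number of atoms in a real analytic dictionary qualifies only if the dictionary has a singular value decomposition.
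\end{abstract}

\noindent\textbf{\textit{Keywords---}} Moreau envelope, proximity operator, model selection, hard thresholding, submodularity

\section{Introduction}

Sparsity is measured by counting. Depending on the application, one counts nonzero coefficients, active groups, jumps, clusters or singular values. Penalizing such a count gives the classical model selection criteria \cite{BM}. These are often hard to minimize, and their minimizers depend discontinuously on the data \cite{Breiman,FanLi}.

For the $\ell_0$-norm in an orthonormal basis there is a complete remedy. Soft thresholding is continuous and keeps the same coordinates as hard thresholding. The minimax concave penalty (MCP) \cite{Zhang} moves from one rule to the other as its parameter varies, and reaches hard thresholding exactly. Since the MCP is the $\ell_1$-norm minus its Moreau envelope, Shen, Suter and Tripp \cite{SST} proposed subtracting the envelope from an arbitrary convex sparsity promoting function; see also \cite{Selesnick,Abe}. It has not been known which other measures of sparsity can be reached by this construction.

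This paper answers that question. A cost is reached if and only if its regularization paths have orthogonal increments (Theorem~\ref{thm:main}). No separability, symmetry, homogeneity or polyhedral structure is assumed. For selection from a finite or infinite list of linear models, orthogonality already follows from the existence of one continuous estimator that selects the right model (Theorem~\ref{thm:cont}). So no continuous rule, whatever nonconvex penalty it comes from, can reproduce a selection that convex penalties cannot. We then apply these criteria to functions of the support, to the dimension of the model, and to the number of atoms in a dictionary (Theorems~\ref{thm:supp}--\ref{thm:dict}).

Several positive instances are known. The MCP and its matrix version are the quadratic envelopes of the $\ell_0$-norm and the rank \cite{Soubies,LO,Carlsson}. Obozinski and Bach \cite{OB} attached a norm to each function of the support and computed its proximity operator in the submodular case. The information retained by such relaxations is studied in \cite{EBC}. The convex functions that appear in our answer are, when positively homogeneous, those of nonlinear spectral theory \cite{BGMEC,BBCN}, and Derksen \cite{Derksen} studied norms of this kind under the name tight. Lemma~\ref{lem:tight} adapts that work. To our knowledge, the correspondence between these functions and nonconvex costs is new, as are the necessity statements.

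Section~\ref{sec:mot} formulates the problem and Section~\ref{sec:def} fixes the definitions. The two general theorems are proved in Section~\ref{sec:main}. Section~\ref{sec:special} treats special costs, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Motivation}\label{sec:mot}

Given a measure of sparsity $g$ on $\R^n$, data $y$ and a level $\lambda>0$, put
\[
\Phi_\lambda(y)=\min_{x\in\R^n}\Big\{\tfrac12\|y-x\|^2+\tfrac{\lambda^2}{2}g(x)\Big\},
\]
and let $H_\lambda(y)$ be the set of minimizers. This includes regression with any design: $x$ is then the fitted vector, and $g(x)$ is the least cost of a set of predictors whose span contains it.

For a convex function $f$, write
\[
\env_{\alpha f}(x)=\min_u\Big\{f(u)+\tfrac1{2\alpha}\|u-x\|^2\Big\},\qquad f_\alpha=f-\env_{\alpha f},
\]
and let $\prox_{\alpha f}(x)$ be the minimizer. For nonconvex functions, $\prox$ denotes the set of global minimizers. If $g=\|\cdot\|_0$ and $f=\|\cdot\|_1$, then $H_\lambda$ is hard thresholding and $f_\alpha$ is the MCP. Example~1 of \cite{SST} points out that
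\begin{equation}\label{eq:mcp}
\prox_{\beta f_\alpha}=H_{\sqrt{\alpha\beta}}\qquad\text{for all }\beta>\alpha>0 .
\end{equation}
For $\beta<\alpha$ the left side solves a strongly convex problem and is firm thresholding \cite{GB}. One convex function thus provides the discrete criterion, its convex relaxation, and continuous rules between them that leave large signals unchanged. We look for all pairs $(f,g)$ satisfying \eqref{eq:mcp}.

\section{Seeds and Costs: Definitions}\label{sec:def}

\begin{definition}
A \emph{seed} is a lower semicontinuous convex function $f:\R^n\to[0,\infty]$ with $f(0)=0$. A \emph{cost} is a lower semicontinuous function $g:\R^n\to[0,\infty)$ with $g(0)=0$. A cost \emph{has an MCP} if \eqref{eq:mcp} holds for some seed.
\end{definition}

A seed with $\partial f(0)\ne\{0\}$ is a convex sparsity promoting function in the sense of \cite{SST}. Let $\partial^\circ f(x)$ be the subgradient of least norm. Its norm $|\partial f|(x)$ is the \emph{slope}, taken to be $+\infty$ if $\partial f(x)=\emptyset$. Put $p_t=\nabla\env_{tf}=(I-\prox_{tf})/t$.

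We use the following standard facts \cite[Chapters II and III]{Brezis}. One has $p_t(x)\in\partial f(\prox_{tf}x)$, and $\|p_t(x)\|$ increases to $|\partial f|(x)$ as $t\downarrow0$. Also $\partial_t\env_{tf}=-\frac12\|p_t\|^2$, so that
\begin{equation}\label{eq:int}
f_\alpha(x)=\frac12\int_0^\alpha\|p_t(x)\|^2\,dt,\qquad f(x)=\frac12\int_0^\infty\|p_t(x)\|^2\,dt .
\end{equation}
For a finite seed, the gradient flow $v(t)=\lim_k(\prox_{(t/k)f})^k(y)$ is a semigroup and is Lipschitz in $t$. Its right derivative is $-e(t)$, where $e(t)=\partial^\circ f(v(t))$. The map $e$ is right continuous, $\|e(t)\|$ decreases to $0$, and $f(v(t))$ has right derivative $-\|e(t)\|^2$.

The first lemma compares the problems in \eqref{eq:mcp} for an arbitrary seed.

\begin{lemma}\label{lem:chain}
Let $f$ be a seed, $0<\alpha\le\beta$, $\lambda=\sqrt{\alpha\beta}$ and $v=\prox_{\lambda f}(y)$. For every $x$,
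\begin{equation}\label{eq:chain}
\tfrac12\|y-v\|^2-\tfrac12\|y-x\|^2\ \le\ \lambda f_\lambda(x)\ \le\ \beta f_\alpha(x)\ \le\ \tfrac{\lambda^2}{2}|\partial f|(x)^2 .
\end{equation}
When $f(x)<\infty$, the following also hold.
\begin{itemize}
\item[(i)] If the first inequality is an equality, then $\prox_{\lambda f}(x)=v$ and $(y-v)/\lambda\in\partial f(x)$.
\item[(ii)] If $\alpha<\beta$ and the second is an equality, so is the third.
\item[(iii)] If $f_\lambda(x)=\frac\lambda2|\partial f|(x)^2$, then $p_\lambda(x)=\partial^\circ f(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
The first inequality and (i) follow from
\[
\lambda\env_{\lambda f}(x)\le\lambda f(v)+\tfrac12\|x-v\|^2,\qquad \lambda f(x)\ge\lambda f(v)+\ip{y-v}{x-v}.
\]
By \eqref{eq:int}, $2f_\alpha(x)/\alpha$ is the mean over $(0,\alpha)$ of a nonincreasing function with supremum $|\partial f|(x)^2$. This gives the other two inequalities and (ii). For (iii), let $e=\partial^\circ f(x)$ and $p=p_\lambda(x)$. Then
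\[
f_\lambda(x)=f(x)-f(x-\lambda p)-\tfrac\lambda2\|p\|^2\le\tfrac\lambda2\big(\|e\|^2-\|e-p\|^2\big).\qedhere
\]
\end{proof}

\begin{definition}
A finite seed is \emph{tight} if every vector of the form $e=\partial^\circ f(x)$ satisfies
\begin{equation}\label{eq:tight}
\ip se\le\|e\|^2\qquad\text{for all }z\in\R^n\text{ and }s\in\partial f(z).
\end{equation}
\end{definition}

For $s\in\partial f(x)$ the reverse inequality always holds, so a tight seed satisfies
\begin{equation}\label{eq:minsub}
\ip{s}{\partial^\circ f(x)}=\|\partial^\circ f(x)\|^2\qquad\text{for }s\in\partial f(x).
\end{equation}
Condition \eqref{eq:tight} implies $f(z+te)\le f(z)+t\|e\|^2$ for all $z$ and $t>0$. Conversely, this bound for one $z$ and all $t>0$ implies \eqref{eq:tight}, by letting $t\to\infty$ in the subgradient inequality.

\begin{lemma}\label{lem:tight}
A finite seed is tight if and only if $\prox_{sf}\circ\prox_{tf}=\prox_{(s+t)f}$ for all $s,t>0$. In that case, for each $y$ there are a point $y_0$, nonzero orthogonal vectors $u_1,\dots,u_k$ and times $t_1>\dots>t_k>0$ such that, for $t\ge0$,
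\begin{equation}\label{eq:svd}
y=y_0+\sum_jt_ju_j,\qquad \prox_{tf}(y)=y_0+\sum_j(t_j-t)_+u_j,\qquad \partial^\circ f(\prox_{tf}y)=\sum_{t_j>t}u_j .
\end{equation}
If $c_1\ge\dots\ge c_k\ge0$ and $1\ge\gamma_1\ge\dots\ge\gamma_k\ge0$, with $\gamma_j=1$ whenever $c_j>0$, then
\begin{equation}\label{eq:sub}
\sum_j\gamma_ju_j\in\partial f\Big(y_0+\sum_jc_ju_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $f$ be tight, let $v$ be the flow from $y$, and let $s\in\partial f(v(\tau))$. The function $f(v(t))-\ip s{v(t)}$ is nonincreasing by \eqref{eq:tight}, and at $t=\tau$ it equals the minimum of $f-\ip s\cdot$. Hence $s\in\partial f(v(t))$ for all $t\ge\tau$. It follows that $y-v(t)=\int_0^te\in t\,\partial f(v(t))$. So $v(t)=\prox_{tf}(y)$, which gives the semigroup law.

By \eqref{eq:minsub}, $\ip{e(\tau)}{e(t)}=\|e(t)\|^2$ for $\tau\le t$. The increments of $e$ over disjoint intervals are therefore orthogonal, so $e$ is a step function with at most $n$ jumps. This proves \eqref{eq:svd}.

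Put $e_j=u_1+\dots+u_j$. The vector $s=\sum\gamma_ju_j$ is a convex combination of $0,e_1,\dots,e_k$, so $s\in\partial f(y_0)$. The vector $h=\sum c_ju_j$ is a nonnegative combination of the $e_j$, so tightness gives $f(y_0+h)-f(y_0)\le\sum c_j\|u_j\|^2=\ip sh$. This proves \eqref{eq:sub}.

Conversely, the semigroup law gives $v(t)=\prox_{tf}(y)$ for every $y$. Take $e=\partial^\circ f(x)$ and $y=x+\tau e$, so that $v(\tau)=x$. Differentiating $\env_{tf}(y)=f(v(t))+\|y-v(t)\|^2/(2t)$ gives $\frac{d}{dt}\|y-v(t)\|^2=2t\|e(t)\|^2$ almost everywhere. Thus $\tau^2\|e\|^2=\int_0^\tau2t\|e(t)\|^2dt$. Since $\|e(t)\|\ge\|e\|$ on $(0,\tau)$, equality holds there. Hence $f(x+\tau e)=f(x)+\tau\|e\|^2$ for all $\tau>0$.
\end{proof}

\section{Costs with a Minimax Concave Penalty}\label{sec:main}

We first solve the nonconvex problem whose cost is the squared slope of a tight seed.

\begin{lemma}\label{lem:hard}
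Let $f$ be tight and $g=|\partial f|^2$. With the notation of \eqref{eq:svd}, put $v=\prox_{\lambda f}(y)$ and $x_\lambda=y_0+\sum_{t_j>\lambda}t_ju_j$. Then
\begin{equation}\label{eq:star}
\Phi_\lambda(y)=\tfrac12\|y-\prox_{\lambda f}(y)\|^2 ,
\end{equation}
and the following statements hold.
\begin{itemize}
\item[(i)] $x_\lambda\in H_\lambda(y)$, and it is the only element unless $\lambda$ is one of the $t_j$.
\item[(ii)] $\ip{y-x}{x-x_\lambda}=0$ for every $x\in H_\lambda(y)$.
\item[(iii)] $g$ is constant on the segment $[v,x_\lambda]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $e=\partial^\circ f(v)$, so that $x_\lambda=v+\lambda e$. By \eqref{eq:sub}, $e$ is a subgradient at every point of $[v,x_\lambda]$. Monotonicity of $\partial f$ shows that any subgradient $s$ at a point of $(v,x_\lambda]$ has $\ip se\ge\|e\|^2$. So $g=\|e\|^2$ on the segment, which is (iii). Next,
\[
\|y-x_\lambda\|^2+\lambda^2\|e\|^2=\sum_j\min\{t_j,\lambda\}^2\|u_j\|^2=\|y-v\|^2 .
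\]
Together with \eqref{eq:chain}, this gives \eqref{eq:star} and $x_\lambda\in H_\lambda(y)$.

Any $x\in H_\lambda(y)$ gives equality throughout \eqref{eq:chain}. By Lemma~\ref{lem:chain}, $x=v+\lambda e'$ with $e'=\partial^\circ f(x)\in\partial f(v)$, and $s=(y-v)/\lambda$ lies in $\partial f(x)\cap\partial f(v)$. By \eqref{eq:minsub} at $x$ and at $v$, the vector $y-x=\lambda(s-e')$ is orthogonal to $e'$ and $e$. This proves (ii).

Finally, $\mu\mapsto\frac12\|y-x\|^2+\frac{\mu^2}2\|e'\|^2$ majorizes $\Phi_\mu(y)$ and touches it at $\mu=\lambda$. If $\lambda$ is none of the $t_j$, comparing derivatives gives $\|e'\|=\|e\|$. Then $e'=e$ and $x=x_\lambda$.
\end{proof}

The main result says that there are no other examples, and it identifies them from the cost alone.

\begin{theorem}\label{thm:main}
For a cost $g$, the following statements are equivalent.
\begin{itemize}
\item[(i)] $g$ has an MCP.
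\item[(ii)] There is a seed $f$ such that, for every $\alpha>0$, the function $f_\alpha+\frac1{2\alpha}\|\cdot\|^2$ is the convex envelope of $\frac\alpha2g+\frac1{2\alpha}\|\cdot\|^2$.
\item[(iii)] $g=|\partial f|^2$ for a tight seed $f$.
\item[(iv)] For every $y$ there is a set $\Lambda\subseteq(0,\infty)$ of full measure on which $H_\lambda(y)$ is a single point $x_\lambda$, and
\[
\ip{y-x_\lambda}{x_\lambda-x_\mu}=0\qquad\text{for all }\lambda<\mu\text{ in }\Lambda .
\]
\end{itemize}
The seed in (i), (ii) and (iii) is unique and is given by
\begin{equation}\label{eq:seed}
f(y)=\int_0^\infty\Phi_t(y)\,\frac{dt}{t^2}.
\end{equation}
\end{theorem}

\begin{proof}
Write $q=\frac12\|\cdot\|^2$. The function $\frac{\alpha^2}2g+q$ is lower semicontinuous and grows superlinearly. Its convex envelope is therefore closed, and at each point the envelope is attained by a finite convex combination \cite[Corollary 3.47]{RW}.

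\medskip
(i)$\Rightarrow$(ii). The conjugates of $\beta f_\alpha+q$ and $\frac{\alpha\beta}2g+q$ are finite convex functions vanishing at $0$. By \eqref{eq:mcp} they share a subgradient at every point, so they are equal. Letting $\beta\downarrow\alpha$ shows that $\alpha f_\alpha+q$ and $\frac{\alpha^2}2g+q$ have the same conjugate. The first of these is closed and convex, because
\begin{equation}\label{eq:split}
\alpha f_\alpha+q=\alpha f+(q-\alpha\env_{\alpha f})
\end{equation}
and the last term is convex with gradient $\prox_{\alpha f}$.

\medskip
(ii)$\Rightarrow$(iii). Since $f_\alpha\le\frac\alpha2g$ for all $\alpha$, the seed is finite and $|\partial f|^2\le g$. Call $x$ a \emph{contact point at level $\alpha$} if $f_\alpha(x)=\frac\alpha2g(x)$. By Lemma~\ref{lem:chain}, $e=\partial^\circ f(x)$ then equals $p_\alpha(x)$, and $g(x)=\|e\|^2$. We first show that such an $e$ satisfies \eqref{eq:tight}.

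The vector $e$ is a subgradient at both $x$ and $x-\alpha e$. So $f$ is affine between these points, and at the midpoint $m$ the set $G=\partial f(m)-e$ contains $0$ and is orthogonal to $e$. Call $u\in G$ \emph{critical} if $\ip{u'}u\le\|u\|^2$ for all $u'\in G$. The nonzero critical vectors have norm at least some $\delta>0$. Otherwise there are critical $u_k\to0$ with $u_k/\|u_k\|\to\omega$. Then $\ip{u'}\omega\le0$ on $G$, which fails for $u'=u_k$ with $k$ large.

Fix $t>0$. Write $m+te=\sum\pi_ix_i$, with $\pi_i>0$, as a convex combination attaining the envelope at level $t$. The $x_i$ are contact points at level $t$, and Jensen's inequality is an equality for both terms on the right of \eqref{eq:split}. Therefore
\[
f(m+te)=\sum\pi_if(x_i),\qquad \prox_{tf}(x_i)=\prox_{tf}(m+te)=m .
\]
So $x_i=m+t(e+u_i)$ with $u_i\in G$ and $e+u_i\in\partial f(x_i)$. It follows that
\[
f(x_i)=f(m)+t\big(\|e\|^2+\|u_i\|^2\big),
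\]
and the subgradient inequality at $m$ shows that each $u_i$ is critical. Now consider
\[
c(t)=\frac{f(m+te)-f(m)}t-\|e\|^2=\sum\pi_i\|u_i\|^2 .
\]
If some $u_i=0$, then $x_i=m+te$ and $c(t)=0$. Otherwise $c(t)\ge\delta^2$. As $c$ is continuous and vanishes for small $t$, it vanishes identically. This gives \eqref{eq:tight} for $e$.

Now let $y$ be arbitrary and take $x_\lambda\in H_\lambda(y)$. Passing to the convex envelope does not change the minimum $\Phi_\lambda(y)$. So $x_\lambda$ is a contact point at level $\lambda$, and $e_\lambda=\partial^\circ f(x_\lambda)$ satisfies
\[
\tfrac12\|y-x_\lambda\|^2+\tfrac{\lambda^2}2\|e_\lambda\|^2=\Phi_\lambda(y)\le\lambda f_\lambda(y)\le\tfrac{\lambda^2}2|\partial f|(y)^2 .
\]
As $\lambda\downarrow0$ we get $x_\lambda\to y$, and then $e_\lambda\to\partial^\circ f(y)$ because $\partial f$ has closed graph. Hence $\partial^\circ f(y)$ satisfies \eqref{eq:tight}. Also $g(y)\le\liminf g(x_\lambda)\le|\partial f|(y)^2$.

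\medskip
(iii)$\Rightarrow$(iv). This follows from Lemma~\ref{lem:hard}(i) and the orthogonality of the $u_j$. The same seed has been used up to this point, and \eqref{eq:int} and \eqref{eq:star} give \eqref{eq:seed}.

\medskip
(iv)$\Rightarrow$(i). Define
\[
U(y,\lambda)=\int_\lambda^\infty\Phi_t(y)\,\frac{dt}{t^2}.
\]
We have $0\le\Phi_t\le q$, and $q-\Phi_t$ is convex with subdifferential $\operatorname{conv}H_t(y)$. Every $x\in H_t(y)$ has $\|y-x\|\le\|y\|$. So $\Phi_t$ is locally Lipschitz uniformly in $t$, and is differentiable at $y$ for $t\in\Lambda$. By dominated convergence,
\[
\nabla U(y,\lambda)=\int_\lambda^\infty(y-x_t)\,\frac{dt}{t^2},\qquad\|\nabla U(y,\lambda)\|\le\frac{\|y\|}\lambda .
\]
The gradient is continuous in $y$ because $q/\lambda-U(\cdot,\lambda)$ is convex, and it is locally Lipschitz in $\lambda$. Also $\partial_\lambda U=-\Phi_\lambda/\lambda^2$ is continuous. Thus $U$ is $C^1$.

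Put $r(t)=\|y-x_t\|^2$. The function $\Phi_t(y)/t^2$ is concave in $t^{-2}$, tends to $0$ as $t\to\infty$, and has $t$-derivative $-r(t)/t^3$ almost everywhere. By (iv), $\ip{y-x_s}{y-x_t}=r(\min\{s,t\})$. Hence
\[
\|\nabla U(y,\lambda)\|^2=2\int_\lambda^\infty\frac{r(t)}{t^3}\,dt=\frac{2\Phi_\lambda(y)}{\lambda^2},
\]
which says that $\partial_\lambda U+\frac12\|\nabla U\|^2=0$.

We now use the classical method of characteristics (compare \cite{BCJS}). Along any $C^1$ curve $\gamma$,
\[
\tfrac d{dt}U(\gamma(t),t)=\tfrac12\|\dot\gamma\|^2-\tfrac12\|\dot\gamma-\nabla U\|^2 .
\]
Straight lines give
\begin{equation}\label{eq:hl}
U(z,\lambda+\tau)\le U(y,\lambda)+\frac{\|z-y\|^2}{2\tau}\qquad(\tau>0).
\end{equation}
By Peano's theorem and the gradient bound, through each point there is a solution of $\dot\gamma=\nabla U(\gamma,t)$ on $(0,\infty)$. Along it $U$ increases by $\frac12\int\|\dot\gamma\|^2$. By \eqref{eq:hl} and the Cauchy--Schwarz inequality, it has constant velocity and gives equality in \eqref{eq:hl}. With $p=\nabla U(y,\lambda)$ we obtain, for every $y'$,
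\[
U(y,\lambda)+\tfrac\tau2\|p\|^2=U(y+\tau p,\lambda+\tau)\le U(y',\lambda)+\tfrac1{2\tau}\|y+\tau p-y'\|^2 .
\]
Letting $\tau\to\infty$ gives $U(y',\lambda)\ge U(y,\lambda)+\ip p{y'-y}$. So $U(\cdot,\lambda)$ is convex.

Following the curves backward shows that $U(\cdot,\lambda+\tau)$ is the Moreau envelope of $U(\cdot,\lambda)$ with parameter $\tau$. Hence $h=U(\cdot,\lambda)^*-\lambda q$ does not depend on $\lambda$. It is proper and lower semicontinuous, and it is convex by letting $\lambda\downarrow0$. Then $f=h^*$ has $\env_{\lambda f}=U(\cdot,\lambda)$, so $f$ is a seed and \eqref{eq:star} holds. Dividing \eqref{eq:star} by $\lambda^2/2$ and letting $\lambda\downarrow0$ gives $g=|\partial f|^2$, since $g$ is lower semicontinuous.

Finally, let $\beta>\alpha$ and add $\frac12\|y-x\|^2$ to each term of \eqref{eq:chain}. By \eqref{eq:star}, all four resulting functions of $x$ have the same minimum. Every minimizer of the fourth minimizes the third, and the converse follows from Lemma~\ref{lem:chain}(ii). This is \eqref{eq:mcp}.
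\end{proof}

Soft and firm thresholding carry over to every such cost. The middle expression in \eqref{eq:firm} is the external division of proximity operators studied in \cite{SY}.

\begin{corollary}\label{cor:formulas}
Let $g$ have an MCP with seed $f$. Then each path $t\mapsto H_t(y)$ is a step function with at most $n$ jumps, and $\prox_{\lambda f}(y)=\lambda\int_\lambda^\infty H_t(y)\,t^{-2}dt$. For $\beta<\alpha$,
\begin{equation}\label{eq:firm}
\prox_{\beta f_\alpha}(y)=\frac{\alpha\prox_{\beta f}(y)-\beta\prox_{\alpha f}(y)}{\alpha-\beta}=\frac{\alpha\beta}{\alpha-\beta}\int_\beta^\alpha H_t(y)\,\frac{dt}{t^2}.
\end{equation}
If $g(tx)=g(x)$ for all $t>0$, then $f$ is the support function of $K=\{s:0\in H_1(s)\}$, and $f$ is sparsity promoting unless $g=0$.
\end{corollary}

\begin{proof}
The first assertions follow from \eqref{eq:svd} and Lemma~\ref{lem:hard}(i). They also show that the last two expressions in \eqref{eq:firm} equal $x=y_0+\sum c_ju_j$, where $c_j=\min\{t_j,\frac\alpha{\alpha-\beta}(t_j-\beta)_+\}$. By \eqref{eq:sub}, $p_\alpha(x)=\sum\min\{c_j/\alpha,1\}u_j$, and so
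\[
\frac{y-x}\beta+p_\alpha(x)=\sum_j\min\{t_j/\beta,1\}\,u_j\in\partial f(x).
\]
This is the optimality condition of the strongly convex problem defining $\prox_{\beta f_\alpha}(y)$.

If $g$ is scale invariant, $f$ is positively homogeneous by \eqref{eq:seed}, so it is the support function of $\partial f(0)=\{s:\prox_f(s)=0\}$. Since $\|s-\prox_fs\|^2+\|\prox_fs\|^2\le\|s\|^2$, equation \eqref{eq:star} identifies this set with $K$. If $K=\{0\}$, then $f=0$ and $g=0$.
\end{proof}

We turn to model selection. A \emph{list of models} is a family $\M$ of subspaces of $\R^n$ that is closed under intersection and contains $\R^n$. Let $V(x)$ be the smallest model containing $x$, let $V_0=V(0)$, and let $P_V$ be the orthogonal projection onto $V$. Let $w:\M\to[0,\infty)$ be strictly increasing with finitely many values and $w(V_0)=0$. We assume that $g(x)=w(V(x))$ is lower semicontinuous, which is automatic for a finite list. Infinite lists are allowed, such as the spaces of matrices with prescribed row and column spaces.

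A model is \emph{optimal for $(y,\lambda)$} if it minimizes $\dist(y,V)^2+\lambda^2w(V)$. The optimal models are exactly the $V(x)$ with $x\in H_\lambda(y)$, and then $x=P_{V(x)}y$. In this setting,
\begin{equation}\label{eq:K}
K=\{s:\|P_Vs\|^2\le w(V)\text{ for all }V\in\M\}.
\end{equation}

\begin{theorem}\label{thm:cont}
The following statements are equivalent.
\begin{itemize}
\item[(i)] There is a continuous map $T:\R^n\to\R^n$ such that $V(T(y))$ is optimal for $(y,1)$, for every $y$.
\item[(ii)] For every $y$, one of the models optimal for $(y,1)$ is contained in all the others.
\item[(iii)] If $f$ is the support function of \eqref{eq:K}, then $V(\prox_{\lambda f}(y))$ is optimal for $(y,\lambda)$, for every $y$ and $\lambda$.
\end{itemize}
They imply that the optimal models shrink as $\lambda$ increases and that $g$ has an MCP with seed $f$. For a finite list, they are equivalent to $g$ having an MCP.
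\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Let $V$ be optimal for $(y,1)$ and $x=P_Vy$. For $0<\tau<1$ put $y_\tau=x+\tau(y-x)$. For every $x'$,
\[
\|y_\tau-x'\|^2+\tau g(x')-\|y_\tau-x\|^2-\tau g(x)\ge(1-\tau)\|x'-x\|^2 .
\]
So $V$ is the only optimal model for $(y_\tau,\sqrt\tau)$, and by scaling also for $(y_\tau/\sqrt\tau,1)$. Hence $T(y_\tau/\sqrt\tau)\in V$. Letting $\tau\uparrow1$ gives $V(T(y))\subseteq V$.

(ii)$\Rightarrow$(iii). By scaling, (ii) holds at every level $\lambda$. For fixed $y$, $\Phi_\lambda(y)$ is a minimum of finitely many affine functions of $\lambda^2$. Between consecutive kinks, the set of optimal models is constant and its members have equal cost. By (ii) and strict monotonicity of $w$, it has one member. At a kink the models on both sides are optimal. The one on the right has the least cost among optimal models, so it is contained in all of them. The optimal models therefore shrink as $\lambda$ increases.

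For $\lambda<\mu$ off the kinks, $x_\lambda-x_\mu$ lies in $V(x_\lambda)$, which is orthogonal to $y-x_\lambda$. So Theorem~\ref{thm:main} applies. By Corollary~\ref{cor:formulas} the seed is $f$, and for every $\lambda$ the point $v=\prox_{\lambda f}(y)$ lies in $V(x_\lambda)$, with $x_\lambda$ as in Lemma~\ref{lem:hard}. That lemma gives $g(v)=g(x_\lambda)$, so $V(v)=V(x_\lambda)$.

(iii)$\Rightarrow$(i). Take $T=\prox_f$.

Finally, let $\M$ be finite and let $g$ have an MCP. We have $V(x')\supseteq V(x)$ for all $x'$ near $x$. Since $g$ is constant on $[v,x_\lambda]$, the model is locally constant there, hence constant. This gives (iii).
\end{proof}

\section{Some Special Costs}\label{sec:special}

\subsection{Functions of the Support}

Let $F$ be a nondecreasing real function on the subsets of $\{1,\dots,n\}$ with $F(\emptyset)=0$. It is \emph{submodular} if $F(S\cup S')+F(S\cap S')\le F(S)+F(S')$ for all $S,S'$. Write $y_S$ for $y$ with the entries outside $S$ set to zero.

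\begin{theorem}\label{thm:supp}
The cost $F(\supp x)$ has an MCP if and only if $F$ is submodular. Its seed is the support function of $\{s:\|s_S\|^2\le F(S)\text{ for all }S\}$.
\end{theorem}

\begin{proof}
The elements of $H_\lambda(y)$ are the $y_S$ for which $S\subseteq\supp y$ minimizes $\lambda^2F(S)-\|y_S\|^2$. Let $F$ be submodular, and let $S$ and $S'$ be minimizers at levels $\lambda<\mu$. As in \cite{Topkis},
\[
\lambda^2\big(F(S\cup S')-F(S)\big)\ge\|y_{S'\setminus S}\|^2\ge\mu^2\big(F(S')-F(S\cap S')\big)\ge\mu^2\big(F(S\cup S')-F(S)\big).
\]
All terms must vanish, so $S'\subseteq S$. In particular the minimizer is unique between kinks, and Theorem~\ref{thm:main}(iv) holds. Corollary~\ref{cor:formulas} gives the seed.

If $F$ is not submodular, there are $S$ and distinct $i,j\notin S$ with $\Delta_i+\Delta_j<F(S\cup\{i,j\})-F(S)$, where $\Delta_i=F(S\cup\{i\})-F(S)$. Let $y$ be very large on $S$, with $y_i^2=\Delta_i+\epsilon$, $y_j^2=\Delta_j+\epsilon$, and zeros elsewhere. For small $\epsilon>0$,
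\[
H_1(y)=\{y_{S\cup\{i\}},\,y_{S\cup\{j\}}\}.
\]
For either ordering $x,x'$ of these points, $\ip{y-x}{x-x'}<0$. This contradicts Lemma~\ref{lem:hard}(ii).
\end{proof}

The seed is the relaxation of Obozinski and Bach, whose proximity operator is computed by submodular minimization \cite{OB}. By \eqref{eq:firm}, two such evaluations give the corresponding firm thresholding rule.

\subsection{Functions of the Dimension}

The criteria $C_p$, AIC and BIC charge a model in proportion to its dimension. This is compatible with continuity only in orthogonal settings. A sufficiently concave charge always works.

\begin{theorem}\label{thm:dim}
Let $\M$ be a finite list of models.
\begin{itemize}
\item[(i)] The cost $w(V)=\dim V-\dim V_0$ has an MCP if and only if $\M$ is closed under sums and the projections $P_V$, $V\in\M$, commute.
\item[(ii)] The cost $w(V)=\rho^{\dim V_0}-\rho^{\dim V}$ has an MCP for all sufficiently small $\rho>0$.
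\end{itemize}
\end{theorem}

\begin{proof}
(i) Under the stated conditions, the criterion $J(V)=\dist(y,V)^2+w(V)$ satisfies
\[
J(V\cap V')+J(V+V')=J(V)+J(V').
\]
The optimal models are then closed under intersection, and Theorem~\ref{thm:cont} applies.

Conversely, let $w$ have an MCP with seed $f$. Take a maximal chain $V_0\subsetneq V_1\subsetneq\dots\subsetneq V_m=\R^n$ in $\M$ and put $W_j=V_j\cap V_{j-1}^\perp$. Choose any $u_j\in W_j$ with $\|u_j\|^2=\dim W_j$. We claim that $s=u_1+\dots+u_m$ lies in $K$. This is an analogue of the greedy construction of Edmonds \cite{Edmonds}.

Suppose that $V(x)=V_{j-1}$ and $\partial^\circ f(x)=u_1+\dots+u_{j-1}$, as holds for $j=1$ with $x=0$. For small $\lambda_0$, the only optimal model for $(x,\lambda_0)$ is $V_{j-1}$. The same holds for $y=x+\epsilon u_j$ with $\epsilon>0$ small, and $V(y)=V_j$ by maximality of the chain. Since optimal models shrink, the path of $y$ has exactly one jump before $\lambda_0$. It removes $\epsilon u_j$ and occurs at $\lambda=\epsilon$. After $\lambda_0$, the paths of $x$ and $y$ use only models inside $V_{j-1}$. On these models their criteria differ by a constant, so the paths agree. By \eqref{eq:svd} with $t=0$ and Lemma~\ref{lem:hard}(i), $\partial^\circ f(y)=\partial^\circ f(x)+u_j$. By induction $s$ is a subgradient of $f$, so $s\in K$.

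Now choose the $u_j$ independently and uniformly on their spheres. Then $\mathbb{E}\,ss^\top=I-P_{V_0}$, so $\mathbb{E}\|P_Vs\|^2=w(V)$ for each $V\in\M$. By \eqref{eq:K} and continuity, $\|P_Vs\|^2=w(V)$ for every choice of the $u_j$. Changing signs shows that $P_V$ leaves each $W_j$ invariant. Since $\|P_Vu_j\|$ is constant on the sphere, $P_V$ is $0$ or the identity on $W_j$. Thus every model is the sum of $V_0$ and some of the $W_j$, and the projections commute.

For $V,V'\in\M$ put $x=P_Vs+P_{V'}s$ and $s'=P_{V+V'}s\in K$. Then $f(x)\le w(V)+w(V')=\ip{s'}x$, so $s'\in\partial f(x)$. Therefore
\[
w(V(x))=|\partial f|(x)^2\le\|s'\|^2=\dim(V+V')-\dim V_0 .
\]
As $V(x)$ contains $V+V'$, the two spaces are equal.

(ii) Choose $C$ such that $\dist(y,V\cap V')^2\le C\max\{\dist(y,V)^2,\dist(y,V')^2\}$ for all $y$ and all $V,V'\in\M$, and let $\rho<1/(C+1)$. Suppose that incomparable models $V,V'$ are optimal for $(y,1)$, and let $k=\dim(V\cap V')$. Comparison with the model $\R^n$ shows that both squared distances are at most $\rho^{k+1}$. Then
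\[
\dist(y,V\cap V')^2-\rho^k\le C\rho^{k+1}-\rho^k<-\rho^{k+1}\le\dist(y,V)^2-\rho^{\dim V},
\]
contradicting optimality. The optimal models thus form a chain, and Theorem~\ref{thm:cont} applies.
\end{proof}

\begin{corollary}
For every finite list of models there is a seminorm $f$ with the following oracle property. For each $x$ and all sufficiently small $\alpha>\beta>0$, one has $\prox_{\beta f_\alpha}(y)=P_{V(x)}y$ for all $y$ near $x$.
\end{corollary}

\begin{proof}
Use the seed from Theorem~\ref{thm:dim}(ii). For small $\alpha$, the only optimal model for $(x,t)$ with $\beta\le t\le\alpha$ is $V(x)$. By compactness the same holds for $y$ near $x$. Now apply \eqref{eq:firm}.
\end{proof}

\subsection{The Number of Atoms}

Let $\A=-\A$ be a compact set of unit vectors spanning $\R^n$, whose elements are called atoms. Assume that $\A$ is a real analytic set, that is, locally the zero set of analytic functions. Singular points are allowed. This covers finite dictionaries, overlapping groups, sinusoids, and rank one matrices or tensors with or without sparsity. Let $\rk(x)$ be the least number of atoms whose span contains $x$. We take $g=\rk$ and assume that it is lower semicontinuous, as is necessary for all the sets $H_\lambda(y)$ to be nonempty.

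\begin{theorem}\label{thm:dict}
Suppose that one of the following holds.
\begin{itemize}
\item[(a)] The cost $\rk$ has an MCP.
\item[(b)] There is a continuous map $T$ such that, for every $y$, the vector $T(y)$ and some element of $H_1(y)$ have the same rank $k$ and lie in the span of the same $k$ atoms.
\end{itemize}
Then $\A$ has a singular value decomposition: every vector is a linear combination of orthonormal atoms $a_1,\dots,a_k$ with $\sum_i|\ip{a_i}a|\le1$ for all $a\in\A$.
\end{theorem}

The inequality says that the atomic norm and its dual restrict to $\ell_1$ and $\ell_\infty$ on the span of the $a_i$, as the nuclear and spectral norms do on diagonal matrices. The proof uses three known results.
\begin{itemize}
\item \cite[Theorem 4.8(6)]{Federer}: Let $X\subseteq\R^n$ be closed and $a\in X$. Let $\tau$ be the supremum of those $t$ for which $a$ is a nearest point of $X$ to $a+t\nu$. If $0<\tau<\infty$, then $a+\tau\nu$ is not interior to the set of points with a unique nearest point in $X$.
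\item \cite{Sullivan}: Each point of a real analytic set is the vertex of a neighborhood homeomorphic to the cone over a compact polyhedron of even Euler characteristic.
\item \cite[Proposition 1.4]{Lytchak}: A connected set of positive reach whose tangent cones are all linear spaces is a $C^{1,1}$ submanifold.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:dict}]
Put $\mu(y)=\max_{a\in\A}\ip ya$ and $Q=\{\mu\le1\}$. The atomic norm $\|\cdot\|_\A$ is the support function of $Q$. For $s\in Q$, let $Z(s)=\{a\in\A:\ip sa=1\}$.

\medskip
\emph{Step 1: two consequences of the hypothesis.}
\begin{itemize}
\item[(R1)] If $\mu(y)>\|y\|/\sqrt2$, the atom attaining $\mu(y)$ is unique.
\item[(R2)] Let $y=\sigma a+\nu$ have rank two, where $a$ attains $\mu(y)=\sigma>1$ and $\|\nu\|=1$. Then $\rk(a+\nu)\le2$.
\end{itemize}
After scaling, a vector as in (R1) lies in the open set $D=\{\mu>1,\ \|\cdot\|^2-\mu^2<1\}$. For $y\in D$ and $\lambda$ near $1$, the set $H_\lambda(y)$ consists of the points $\mu(y)a$ with $a$ attaining $\mu(y)$.

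In case (a), (R1) follows from Theorem~\ref{thm:main}(iv). The path of the vector in (R2) jumps from $y$ to $\sigma a$ at $\lambda=1$, and to $0$ at $\lambda=\sigma$. So \eqref{eq:sub} gives $a+\nu\in\partial f(a+\nu)$, and $\rk(a+\nu)\le\|a+\nu\|^2=2$.

In case (b), on $D$ the vector $T(y)$ is a nonzero multiple of a maximizing atom. The convex function $\mu$ thus has a continuous selection of subgradients on $D$. It is therefore differentiable there, which gives (R1). For (R2), $T(ty)\in\R a$ when $t<1$ is near $1$, so $T(y)\in\R a$. Also $T(y)\ne0$, because $0\notin H_1(y)$. For $t>1$ we have $H_1(ty)=\{ty\}$, so $\rk(y+cT(ty))\le2$ for all real $c$. Let $t\downarrow1$ and use lower semicontinuity.

\medskip
\emph{Step 2: normal vectors.} Let $N_a=\{t(s-a):t\ge0,\ s\in Q,\ \ip sa=1\}$, a convex cone in $a^\perp$. By (R1) and Federer's result for $X=\R\A$,
\begin{equation}\label{eq:reach}
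a+\nu\in Q\qquad\text{whenever }\nu\in N_a,\ \|\nu\|\le1 .
\end{equation}
In particular $N_a$ is closed, and $\ip\nu b\le\frac12\|\nu\|\,\|a-b\|^2$ for $\nu\in N_a$ and $b\in\A$.

We show that $N_a$ is a subspace. Otherwise, as for every closed convex cone that is not a subspace, there is a unit vector $\omega$ with $-\omega\in N_a$ and $\ip\omega\nu\le0$ on $N_a$. Let $\pi(y)$ be the nearest atom, which by (R1) is well defined and continuous near $\A$. For small $\epsilon$, an atom $b$ with $0<\|b-a\|\le\epsilon$, and $t\in[0,1]$, put
\[
y_t=(1-t)b+t(a+\epsilon\omega).
\]
Write the component of $b$ in $a^\perp$ as $\ell\xi$, with $\|\xi\|=1$ and $\ell\ge\frac12\|b-a\|$. Then $\ip\nu\xi\le\epsilon\|\nu\|$ on $N_a$, and in particular $\ip\omega\xi\ge-\epsilon$. If $\pi(y_t)=a$, then $\nu=(1-t)\ell\xi+t\epsilon\omega$ lies in $N_a$. With $m=(1-t)\ell+t\epsilon>0$, this gives
\[
(1-\epsilon)m\le\ip\nu{\xi+\omega}\le\epsilon\|\nu\|\le\epsilon m,
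\]
which is false. So $\pi(y_t)$ contracts the punctured $\epsilon$-neighborhood of $a$ in $\A$ inside the punctured $2\epsilon$-neighborhood. The latter is nonempty, since $\omega\notin N_a$ gives $\pi(a+\epsilon\omega)\ne a$. The polyhedron in Sullivan's theorem is then contractible and has Euler characteristic one, a contradiction.

The set $\A$ has positive reach and normal cones $\R a+N_a$. By Lytchak's theorem its components are $C^{1,1}$ manifolds. The orthogonal projection $P_a$ onto $N_a$ is thus continuous in $a$, and \eqref{eq:reach} gives
\begin{equation}\label{eq:Pa}
\|P_ab\|\le1-|\ip ab|\qquad(a,b\in\A).
\end{equation}

\medskip
\emph{Step 3: circles.} Let $e\in Q$ with $\|e\|^2=2$. Let $a\ne b$ lie in $Z(e)$, with $a+b\ne e$. The vectors $2a-e$ and $2b-e$ have norm $\sqrt2$ and span a plane $L\perp e$. We claim that
\begin{equation}\label{eq:circle}
\{(e+z)/2:z\in L,\ \|z\|^2=2\}\subseteq Z(e).
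\end{equation}
Take $y=ca+c'b$ with $c,c'>0$. It is not a multiple of $e$. It is not a multiple of an atom either, since $\ip ey=c+c'>\|y\|$. We have $\|y\|^2\le\mu(y)\ip ey<\sqrt2\,\mu(y)\|y\|$. So $y=\sigma_1d+\sigma_2\nu$, with $d\in\A$, a unit vector $\nu\in N_d$, and $\sigma_1>\sigma_2>0$. By \eqref{eq:reach},
\[
\sigma_1+\sigma_2=\ip{d+\nu}y\le c+c'=\ip ey=(\sigma_1-\sigma_2)\ip ed+\sigma_2\ip e{d+\nu}\le\sigma_1+\sigma_2 .
\]
Equality forces $e=d+\nu$. Thus $2d-e$ is the vector of norm $\sqrt2$ in the direction of $c(2a-e)+c'(2b-e)$. So $\A$ contains an arc of the circle in \eqref{eq:circle}, and by analyticity it contains the whole circle.

In particular, if $Z(e)$ has at least two points, then $e-a$ is an atom for every $a\in Z(e)$.

\medskip
\emph{Step 4: an inequality.} Let $e\in Q$ with $\|e\|^2=2$. We show that
\begin{equation}\label{eq:bow}
\|P_ae\|\ge|\ip ea|\qquad(a\in\A).
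\end{equation}
Fix $\kappa>1$ and let $a$ minimize $\|P_ae\|-\kappa\ip ea$. Write $e=\ip ea\,a+t\xi+P_ae$, where $t\xi$ is tangent to $\A$ at $a$. Suppose that $t>0$ and $\|\xi\|=1$. For small $\epsilon>0$ there is an atom
\[
b=\ip ab\,a+\epsilon\xi+P_ab\qquad\text{with}\qquad\|b-a\|=\epsilon+o(\epsilon).
\]
Apply $P_b$ and use \eqref{eq:Pa} twice. This gives $\|P_b(\epsilon\xi)\|\le2(1-\ip ab)=\epsilon^2+o(\epsilon^2)$. Hence
\[
\|P_be\|\le\|P_ae\|+t\epsilon+o(\epsilon),\qquad\ip eb=\ip ea+t\epsilon+o(\epsilon),
\]
contradicting minimality. So $t=0$ and $\|P_ae\|^2=2-\ip ea^2\ge1$. The minimum is therefore at least $1-\kappa$. Letting $\kappa\downarrow1$ and using $\A=-\A$ proves \eqref{eq:bow}.

\medskip
\emph{Step 5: vectors of rank two.} Suppose in addition that $e=c_1a_1+c_2a_2$ with atoms $a_1,a_2$. We show that $Z(e)$ has at least two points. Arrange that $|c_1|\ge|c_2|>0$ and $c=\ip{a_1}{a_2}\in[0,1)$. By \eqref{eq:Pa} and \eqref{eq:bow},
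\[
|c_1|-c|c_2|\le|\ip e{a_1}|\le\|P_{a_1}e\|=|c_2|\,\|P_{a_1}a_2\|\le|c_2|(1-c).
\]
Equality holds throughout. If $c=0$, then $e=\pm a_1\pm a_2$ and we are done. Otherwise $c_1=-c_2$. The vector $e'=a_1+P_{a_1}a_2/(1-c)$ then lies in $Q$, has norm $\sqrt2$, and satisfies $a_1,a_2\in Z(e')$ and $a_1+a_2\ne e'$. Apply \eqref{eq:circle} to $e',a_1,a_2$. The plane $L$ contains $e$, so $(e'\pm e)/2$ are atoms and $(e\pm e')/2\in Z(e)$.

It follows that every $y$ of rank two has the form
\begin{equation}\label{eq:two}
y=\sigma_1a+\sigma_2b,\qquad\sigma_1,\sigma_2>0,\qquad a,b\text{ orthonormal atoms},\qquad a+b\in Q .
\end{equation}
Indeed, if $\mu(y)>\|y\|/\sqrt2$, scale $y$ as in (R2) and take $e=a+\nu$. Otherwise take $e=\sqrt2\,y/\|y\|$. In both cases $e\in Q$ has rank two, so $Z(e)$ has two points and Step~3 gives \eqref{eq:two}. Note that \eqref{eq:two} implies $\|y\|_\A=\sigma_1+\sigma_2\le\sqrt2\|y\|$.

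\medskip
\emph{Step 6: arbitrary vectors.} Consider the representations $x=\sum_{i=1}^{n+1}c_ia_i$ with $c_i\ge0$ and $\sum c_i=\|x\|_\A$. They form a nonempty compact set. Choose one maximizing $\sum c_i^2$, and let $ca$ and $c'b$ be two of its nonzero terms. Then $a\ne b$, since otherwise we could merge them.

Both atoms lie in $Z(s)$ for any subgradient $s$ of the norm at $x$. So $a+b$ has rank two, $2=\|a+b\|_\A\le\sqrt2\|a+b\|$, and $\ip ab\ge0$. Rewriting $ca+c'b$ by \eqref{eq:two} preserves the sum of the coefficients and increases the sum of their squares by $2cc'\ip ab$. Hence $a\perp b$. Applied to $a+b$, formula \eqref{eq:two} now has $\sigma_1=\sigma_2=1$. So $a+b\in Q$ and $b\in N_a$. We have proved that
\begin{equation}\label{eq:pos}
x=\sum_i\sigma_ia_i,\qquad\sigma_1\ge\sigma_2\ge\dots>0,\qquad\sum_i\sigma_i=\|x\|_\A,\qquad a_j\in N_{a_i}\ \text{ for }i\ne j .
\end{equation}

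Apply this to $x=a+t\nu$, where $\nu\in N_a$ and $t\downarrow0$. Then $\sigma_1\ge\|x\|^2/\|x\|_\A\to1$, so by \eqref{eq:reach} both $a_1$ and $a$ attain $\mu(x)$ for small $t$. By (R1), $a_1=a$ and $\sigma_1=1$. Therefore
\[
\|a+t\nu\|_\A\ge1+t\|\nu\|_\A .
\]
The subdifferential of the norm at $a$ is $a+G$ for a compact convex $G\subseteq N_a$. The last inequality says that, on $N_a$, the support function of $G$ dominates that of $Q\cap N_a$. Hence $a+(Q\cap N_a)\subseteq Q$. By induction, the atoms in \eqref{eq:pos} satisfy $\sum\pm a_i\in Q$ for all choices of signs. This is the required inequality.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Example 1: Correlated predictors and jumps}

By Theorems~\ref{thm:cont} and \ref{thm:dim}, best subset selection with a constant charge per predictor and a design of full column rank can be reproduced by a continuous estimator only if the columns are orthogonal. The number of jumps of a signal of length $n\ge3$ has no MCP either, since the centered step vectors are not orthogonal.

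For two unit predictors with inner product $c$, where $|c|<1$, charge $1$ for either predictor and $1+\delta$ for both, with $\delta>0$. Theorem~\ref{thm:cont}(ii) fails exactly when both lines are optimal and $\{0\}$ is not. This can occur only on a bisector, and checking the bisectors shows that the cost has an MCP if and only if
\[
\delta\le\frac{1-|c|}{1+|c|}.
\]

\subsection{Example 2: Hierarchical and overlapping groups}

For any family of groups with weights $d_G\ge0$, the total weight of the groups that meet the support is submodular. It therefore has an MCP, whatever the overlaps. The seed need not be a weighted sum of group norms. For the groups $\{1,2\}$ and $\{2\}$ with unit weights, it is
\[
f(x)=\begin{cases}|x_1|+|x_2|,&\text{if }|x_1|\ge|x_2|;\\ \sqrt2\,\|x\|,&\text{otherwise.}\end{cases}
\]
By uniqueness, no other convex function reproduces this selection rule through \eqref{eq:mcp}.

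\subsection{Example 3: Functions of the rank}

Let $g(X)=\varphi(\operatorname{rank}X)$ on a space of rectangular matrices, with $\varphi(0)=0$ and increments $\Delta_k=\varphi(k)-\varphi(k-1)>0$. This cost has an MCP if and only if $\varphi$ is concave.

Suppose that $\varphi$ is concave. Away from finitely many levels, an optimal rank $k$ that is neither zero nor full satisfies $\sigma_k^2>\lambda^2\Delta_k\ge\lambda^2\Delta_{k+1}>\sigma_{k+1}^2$. The truncated singular value decomposition is then the unique minimizer, and Theorem~\ref{thm:main}(iv) holds. If instead $\Delta_{k+1}>\Delta_k$, take $\sigma_k=\sigma_{k+1}=1$, with the earlier singular values large and the later ones zero. The minimizer is then not unique for any $\lambda^2\in(1/\Delta_{k+1},1/\Delta_k)$.

\subsection{Example 4: The sorted $\ell_1$-norm}

The theorem can also be read starting from the seed. Let $f(x)=\sum_i\theta_i|x|_{(i)}$, where $\theta_1\ge\dots\ge\theta_n\ge0$ and the magnitudes are sorted decreasingly. Split the positions of the nonzero entries into blocks $B$ of equal magnitude. The least subgradient $e$ has the signs of $x$, and its magnitude on each block is the mean of $\theta$ over that block. Since $f(e)=\|e\|^2$, the seed is tight. So $f_\alpha$ is the MCP of the clustering cost
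\[
g(x)=\sum_B\frac1{|B|}\Big(\sum_{i\in B}\theta_i\Big)^2 .
\]
Among the finite examples of \cite{SST}, the absolute value and the ReLU function are tight. The elastic net is not, so its Moreau difference is not the MCP of any cost.

\section{Conclusions}\label{sec:con}

Subtracting the Moreau envelope reproduces a thresholding rule exactly when the paths of that rule have orthogonal increments. The squared slope and the integral \eqref{eq:seed} are then inverse maps between seeds and costs. For a finite list of models, having an MCP, having a convex penalty that selects the same model, and having any continuous rule that does so are the same property.

Several questions remain. Costs taking the value $+\infty$ are not covered. Theorem~\ref{thm:dict} gives a necessary condition, and we have not proved its converse. The seeds of Theorem~\ref{thm:dim}(ii) need not be efficiently computable, and it would be useful to know which nonorthogonal lists of models have seeds that are.

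\begin{thebibliography}{99}\small
\bibitem{Abe} J. Abe, M. Yamagishi, and I. Yamada, \emph{Linearly involved generalized Moreau enhanced models and their proximal splitting algorithm under overall convexity condition}, Inverse Problems, 36 (2020).
\bibitem{BCJS} E. N. Barron, P. Cannarsa, R. Jensen, and C. Sinestrari, \emph{Regularity of Hamilton--Jacobi equations when forward is backward}, Indiana Univ. Math. J., 48 (1999).
\bibitem{BM} L. Birg\'e and P. Massart, \emph{Gaussian model selection}, J. Eur. Math. Soc., 3 (2001).
\bibitem{Breiman} L. Breiman, \emph{Heuristics of instability and stabilization in model selection}, Ann. Statist., 24 (1996).
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{BBCN} L. Bungert, M. Burger, A. Chambolle, and M. Novaga, \emph{Nonlinear spectral decompositions by gradient flows of one-homogeneous functionals}, Anal. PDE, 14 (2021).
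\bibitem{BGMEC} M. Burger, G. Gilboa, M. Moeller, L. Eckardt, and D. Cremers, \emph{Spectral decompositions using one-homogeneous functionals}, SIAM J. Imaging Sci., 9 (2016).
\bibitem{Carlsson} M. Carlsson, \emph{On convex envelopes and regularization of non-convex functionals without moving global minima}, J. Optim. Theory Appl., 183 (2019).
\bibitem{Derksen} H. Derksen, \emph{A general theory of singular values with applications to signal denoising}, SIAM J. Appl. Algebra Geom., 2 (2018).
\bibitem{Edmonds} J. Edmonds, \emph{Submodular functions, matroids, and certain polyhedra}, in Combinatorial Structures and Their Applications, Gordon and Breach, 1970.
\bibitem{EBC} M. El Halabi, F. Bach, and V. Cevher, \emph{Combinatorial penalties: which structures are preserved by convex relaxations?}, in Proc. AISTATS, 2018.
\bibitem{FanLi} J. Fan and R. Li, \emph{Variable selection via nonconcave penalized likelihood and its oracle properties}, J. Amer. Statist. Assoc., 96 (2001).
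\bibitem{Federer} H. Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc., 93 (1959).
\bibitem{GB} H.-Y. Gao and A. G. Bruce, \emph{WaveShrink with firm shrinkage}, Statist. Sinica, 7 (1997).
\bibitem{LO} V. Larsson and C. Olsson, \emph{Convex low rank approximation}, Int. J. Comput. Vis., 120 (2016).
\bibitem{Lytchak} A. Lytchak, \emph{Almost convex subsets}, Geom. Dedicata, 115 (2005).
\bibitem{OB} G. Obozinski and F. Bach, \emph{Convex relaxation for combinatorial penalties}, arXiv:1205.1240, 2012.
\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Selesnick} I. Selesnick, \emph{Sparse regularization via convex analysis}, IEEE Trans. Signal Process., 65 (2017).
\bibitem{SST} L. Shen, B. W. Suter, and E. E. Tripp, \emph{Structured sparsity promoting functions}, J. Optim. Theory Appl., 183 (2019); arXiv:1809.06777.
\bibitem{Soubies} E. Soubies, L. Blanc-F\'eraud, and G. Aubert, \emph{A continuous exact $\ell_0$ penalty (CEL0) for least squares regularized problem}, SIAM J. Imaging Sci., 8 (2015).
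\bibitem{Sullivan} D. Sullivan, \emph{Combinatorial invariants of analytic spaces}, in Proc. Liverpool Singularities Symposium I, Lecture Notes in Math. 192, Springer, 1971.
\bibitem{SY} K. Suzuki and M. Yukawa, \emph{External division of two proximity operators: an application to signal recovery with structured sparsity}, in Proc. IEEE ICASSP, 2024.
\bibitem{Topkis} D. M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res., 26 (1978).
\bibitem{Zhang} C.-H. Zhang, \emph{Nearly unbiased variable selection under minimax concave penalty}, Ann. Statist., 38 (2010).
\end{thebibliography}

\end{document}
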